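# Coverage accuracy of credible bounds for the generalized extreme value distribution with arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible intervals for the generalized extreme value (GEV) distribution are usually justified by asymptotic posterior normality. That argument assumes a shape $\xi>-1/2$ and gives no bound on the coverage error. We show that normality is not needed. For every real shape, credible bounds based on $n$ independent GEV observations have relative coverage error at most $n^{-1/2}$ times a power of $\log n$, uniformly over all return periods. For $\xi\ne-1/2$ we identify the term of order $n^{-1/2}$. Below $-1/2$, a single prior removes this term for the shape and for every return level. For the upper endpoint the term is then absent under any smooth prior on the shape, and the error is at most $n^{\xi}+n^{-1}$ up to logarithms.

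**Keywords:** non-regular parametric families; probability matching priors; return levels

## 1. Introduction

A Bayesian analysis of block maxima typically reports credible intervals for the shape, the return levels and the upper endpoint of a GEV distribution. Reading them as confidence intervals is justified by asymptotic posterior normality, which Zhang and Shaby (2021) established for shapes above $-1/2$. In this paper we ask how accurate these intervals are, and whether their accuracy depends on normality at all.

In regular families, a posterior quantile has coverage error of order $n^{-1/2}$. The leading term is known, and priors that remove it are called probability matching (Welch and Peers, 1963; Datta and Ghosh, 1995). This theory rests on Edgeworth expansions. For the GEV, the score has no third moment when $-1/2<\xi\le-1/3$, the usual likelihood asymptotics fail when $\xi\le-1/2$, and maximum likelihood breaks down when $\xi<-1$ (Smith, 1985).

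The closest results for the GEV are those of Padoan and Rizzelli (2024) and Carl, Padoan and Rizzelli (2025); see also Dombry, Padoan and Rizzelli (2023) for threshold exceedances. They prove that the coverage error tends to zero, and they allow the model to hold only approximately, which we do not. Their arguments use a normal limit with finite Fisher information and give no rate for this error.

For non-regular families, non-normal limits are studied by Ibragimov and Has'minskii (1981), Ghosal, Ghosh and Samanta (1995) and Hall and Wang (2005). Ghosal (1999) and Chernozhukov and Hong (2004) treat the coverage of posterior quantiles when the density has a jump. The GEV density has a jump only at $\xi=-1$. In general the order of its singularity is unknown, and so is the rate at which the endpoint can be learned.

We write $\theta=(\tau,\mu,\xi)\in(0,\infty)\times\mathbb R^2$ for scale, location and shape. Let $F(s)=\exp(-e^{-s})$ be the Gumbel distribution function and $f$ its density. The $F(s)$-quantile, or return level, of the GEV distribution $P_\theta$ is
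$$
Q_\theta(s)=\mu+\tau h_\xi(s),\qquad h_\xi(s)=\int_0^s e^{\xi t}\,dt .
$$
Let $p(y\mid\theta)$ be the joint density of an independent sample $Y=(Y_1,\dots,Y_n)$. Under a prior $\pi$, the posterior $\Pi(\cdot\mid y)$ has density $\pi_n(\theta\mid y)=p(y\mid\theta)\pi(\theta)/C_n(y)$.

## 2. Main results

The true parameter $\theta_0$ ranges over a compact set $\Theta_0$, with no restriction on its shapes.

**Condition 1.** The prior $\pi$ is positive and Lipschitz on a neighborhood of $\Theta_0$. It is either a probability density, or of the form $g(\xi)/\tau$ with $\int g(\xi)(1+|\xi|)^{-j}d\xi<\infty$ for some $j$.

A *target* $\psi(\theta)$ is the shape $\xi$, a return level $Q_\theta(s)$ with $s\in\mathbb R$, or, when $\xi_0<0$, the upper endpoint $Q_\theta(\infty)$. Put
$$
T(\theta,y)=\Pi\{\theta':\psi(\theta')\le\psi(\theta)\mid y\},\qquad T_n=T(\theta_0,Y).
$$
Then $\{T_n\le\alpha\}$ is the event that the upper credible bound of level $\alpha$ covers $\psi(\theta_0)$. If the posterior is undefined, $T_n$ may be given any value.

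**Theorem 2.1.** *Assume Condition 1 and fix $A>0$. There are $C$ and $n_0$ such that*
$$
\left|\frac{P_{\theta_0}(T_n\le\alpha)}{\alpha}-1\right|+\left|\frac{P_{\theta_0}(1-T_n\le\alpha)}{\alpha}-1\right|\le\frac{(\log n)^C}{\sqrt n}
$$
*for all $n\ge n_0$, all $\theta_0\in\Theta_0$, all $\alpha\in[n^{-A},1]$ and all targets.*

In particular, the return period may grow with $n$ at any speed, and $\Theta_0$ may contain the shapes $0$, $-1/2$ and $-1$.

To describe the leading term, let $I$ be the Fisher information, which is finite and positive definite for $\xi>-1/2$ (Prescott and Walden, 1980; Bücher and Segers, 2017). In that range define
$$
v_\psi(\xi)=\frac{(I^{-1}\nabla\psi)_3}{(\nabla\psi^TI^{-1}\nabla\psi)^{1/2}}\quad\text{at }\theta=(1,0,\xi).
$$
For $\xi<-1/2$, with $\gamma$ denoting Euler's constant, define
$$
v_\psi(\xi)=\frac{\sqrt6}{\pi}\,\xi\times
\begin{cases}
-1&\text{for the shape},\\[2pt]
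\dfrac{s+1-\gamma}{\{(s+1-\gamma)^2+\pi^2/6\}^{1/2}}&\text{for }Q_\theta(s),\\[8pt]
0&\text{for the endpoint}.
\end{cases}
$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 2.2.** *Fix a target and $\theta_0$ with $\xi_0\neq-1/2$. Let the prior $g(\xi)/\tau$ satisfy Condition 1 at $\theta_0$, with $g$ twice continuously differentiable near $\xi_0$. The following hold uniformly for $\alpha$ in compact subsets of $(0,1)$.*

*(i) For some $\delta>0$,*
$$
P_{\theta_0}(T_n\le\alpha)=\alpha+\frac{\varphi(\Phi^{-1}(\alpha))}{\sqrt n}\,\frac{(gv_\psi)'(\xi_0)}{g(\xi_0)}+O(n^{-1/2-\delta}).
$$

*(ii) If $\xi_0<-1/2$ and the target is the endpoint, then for some $C$,*
$$
P_{\theta_0}(T_n\le\alpha)=\alpha+O\{(\log n)^C(n^{\xi_0}+n^{-1})\}.
$$

Part (i) shows that the power $n^{-1/2}$ in Theorem 2.1 cannot be improved. Above $-1/2$ it is the formula of Datta and Ghosh (1995), which therefore survives the loss of third moments. It also gives the matching priors immediately.

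**Corollary 2.3.** *Suppose the assumptions of Theorem 2.2 hold on an open interval of shapes. The coverage error for the shape is $o(n^{-1/2})$ throughout the interval if and only if, on that interval,*
$$
g\propto\{(I^{-1})_{33}\}^{-1/2}\quad(\text{above }-1/2),\qquad g\propto1/|\xi|\quad(\text{below }-1/2).
$$
*In the second case the error is also $o(n^{-1/2})$ for every fixed return level and for the endpoint.*

The first prior is the reference prior of Zhang and Shaby (2024) with the shape as parameter of interest.

Section 3 expresses the coverage probability exactly in terms of posterior densities. Section 4 shows that, in suitable coordinates, these densities vary slowly with the true shape, and deduces both theorems. The technical lemmas are proved in the appendices.

## 3. An exact identity for the coverage probability

Let $G=(G_1,\dots,G_n)$ be independent Gumbel variables. For $x\in\mathbb R$ put
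$$
\theta_x=(1,0,x),\qquad Y^x=(h_x(G_1),\dots,h_x(G_n)),\qquad \Pi_x=\Pi(\cdot\mid Y^x).
$$
Thus one vector $G$ generates a sample from every $P_{\theta_x}$. Call $H(\theta,\theta',y)$ *invariant* if it is unchanged when the same increasing affine map is applied to the data and to both distributions.

**Lemma 3.1.** *Let $\pi=g/\tau$, where $g$ is positive and continuous on a compact interval and zero elsewhere. For $\xi$ in this interval and invariant $H\ge0$,*
$$
g(\xi)\,E\!\int H(\theta_\xi,\theta',Y^\xi)\,\Pi_\xi(d\theta')=\int g(x)\,E\!\iint H(\theta,\theta_x,Y^x)\,\pi_n(\theta\mid Y^x)\,d\tau\,d\mu\,dx,\tag{3.1}
$$
*where $\theta=(\tau,\mu,\xi)$ on the right.*

*Proof.* The integral of $C_n$ over $\{|y_1|\le r,\ |\log|y_2-y_1||\le r\}$ is $4r^2\int g$, so $C_n<\infty$ almost everywhere. Also $C_n>0$ wherever $p(y\mid\theta_\xi)>0$. The left side of (3.1) is
$$
g(\xi)\iint H(\theta_\xi,\theta',y)\,\frac{p(y\mid\theta_\xi)\,p(y\mid\theta')\,\pi(\theta')}{C_n(y)}\,dy\,d\theta' .
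$$
Write $\theta'=(\tau',\mu',x)$, and substitute $y=\mu'+\tau'y'$ and $(\tau,\mu)=(1/\tau',-\mu'/\tau')$. The result follows from
$$
p(y\mid\theta_\xi)=\tau'^{-n}p(y'\mid\theta),\qquad C_n(y)=\tau'^{1-n}C_n(y'),\qquad \tau'^{-2}d\tau'd\mu'=\tau^{-1}d\tau\,d\mu.\qquad\square
$$

To see how the identity is used, take $H=1\{T(\theta,y)\le\alpha\}$. The double integral in (3.1) is then a kernel in $(x,\xi)$. Its integral over $\xi$ is exactly $\alpha$, whereas coverage is given by its integral over $x$. The two would agree if the kernel depended only on $\xi-x$. Since it concentrates within about $n^{-1/2}$ of the diagonal, we need only show that it varies slowly along the diagonal. Its profile across the diagonal is irrelevant.

Several ingredients are classical. The substitution above gives exact matching for right Haar priors (Severini, Mukerjee and Ghosh, 2002). Woodroofe (1986) and Bickel and Ghosh (1990) derive frequentist expansions by averaging posterior ones. Fraser and Reid (1995) and Lindqvist and Taraldsen (2005) vary a parameter while holding the generating variables fixed. McRobie (2014) treats the generalized Pareto shape numerically as an approximate location parameter. The new step is to prove slow variation in the presence of an endpoint singularity of unknown order.

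## 4. Proof of coverage accuracy for the GEV distributions

### 4.1 Coordinates that fix the support

After standardizing the data we may assume $\theta_0=\theta_{\xi_0}$; Condition 1 persists with uniform constants. Let $M$ bound $|\xi_0|$ on $\Theta_0$, and set
$$
\kappa=\max(-\xi_0,0),\quad b_n=n^{-\max(1/2,\kappa)},\quad \rho=(\log n)^{-2},\quad J=[\xi_0-\rho,\xi_0+\rho],\quad t_-=-2\log\log n .
$$
We write $X\lesssim Z$ or $X=\tilde O(Z)$ if $|X|\le(\log n)^CZ$ for large $n$. The constants are nonrandom. They may depend on the prior, on $\Theta_0$ and on constants chosen earlier. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$.

Let $\bar F=1-F$. Let $\mathcal T$ be the set of vectors $G$ with $t_-<G_{(1)}$, $G_{(n)}\le\log^2n$ and
$$
\big|\#\{i:G_i>t\}-n\bar F(t)\big|\le\log^2n\,\big\{1+(n\bar F(t))^{1/2}\big\}\quad\text{for all }t .
$$
Bernstein's inequality at the points where $n\bar F(t)$ is an integer, with monotonicity in between, shows that $P(G\notin\mathcal T)$ is negligible. For $K\ge3$ let $\mathcal G_K=\mathcal T\cap\{G_{(n)}\le K\log n\}$, so that $P(G\notin\mathcal G_K)\le2n^{1-K}$. With $j_l=\lceil nF(l)\rceil$, every $G\in\mathcal T$ satisfies
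$$
G_{(j_l)}=l+\tilde O(n^{-1/2})\quad(l=-1,0,1),\qquad G_{(n)}\ge\log n-5\log\log n.\tag{4.1}
$$

We use an affine invariant estimator of the type introduced by Pickands (1975),
$$
\tilde\xi(y)=\log\frac{y_{(j_1)}-y_{(j_0)}}{y_{(j_0)}-y_{(j_{-1})}} .
$$
The value $\tilde\xi(Y^x)$ is the log ratio of the integrals of $e^{xt}$ over two adjacent intervals, so it increases with $x$. It is smooth in $x$ and the three order statistics, and equals $x$ when these are $-1,0,1$. Hence, for $G\in\mathcal T$ and $|x|\le M+2$,
$$
\tilde\xi(Y^x)=x+\tilde O(n^{-1/2}),\qquad\partial_x\tilde\xi(Y^x)=1+\tilde O(n^{-1/2}).\tag{4.2}
$$

For $x\in J$, parameterize a neighborhood of $\theta_x$ by $Q_\theta(s)=h_{x+b}(a+(1+c)s)$, that is,
$$
\tau=(1+c)e^{(x+b)a},\qquad\mu=h_{x+b}(a),\qquad\xi=(x+b)(1+c).
$$
This is a smooth chart with $\theta_x$ at the origin, and direct calculation gives $d\tau\,d\mu\,d\xi/\tau=da\,dc\,db$. Since
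$$
1+(x+b)h_x(t)=e^{xt}\{1+bh_{-x}(t)\},\tag{4.3}
$$
the maximum of $Y^x$ lies in the support exactly when $1+bR_x>0$, where $R_x=h_{-x}(G_{(n)})$. We therefore put
$$
w=\log(1+bR_x),\qquad\sigma=\min(1,R_{\xi_0}/\sqrt n),\qquad u=(\sqrt n\,a,\ \sqrt n\,c,\ w/\sigma).
$$
For every $x$, the singularity caused by the sample maximum now sits at $u_3=-\infty$.

A *box* is a set
$$
\{u:\ |u|_\infty\le\Lambda,\ |e^w-1|\le\Lambda b_nR_{\xi_0}\},
$$
where $\Lambda$ is a fixed, sufficiently large power of $\log n$. It is a product of intervals and does not depend on $x$. By (4.1), $\sigma\lesssim b_nR_{\xi_0}$. Consequently a box contains the unit cube, and its unit neighborhood lies in a larger box.

Let $\ell(x,u)=\log\{p(Y^x\mid\theta)/p(Y^x\mid\theta_x)\}$. On a box, the density of $u$ under $\Pi_x$ is proportional to
$$
\tau\pi(\theta)\exp\{w+\ell(x,u)\}.\tag{4.4}
$$

### 4.2 Smoothness and concentration

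In the next five lemmas $K$ is fixed and $x\in J$. Except in Lemma 4.4, the statements are deterministic and assume $G\in\mathcal G_K$. The first two are proved in Appendix A.

**Lemma 4.1.** *On any box, all partial derivatives of $\ell$ and of $b/b_n$ in $(x,u)$, of order at most three, are $\tilde O(1)$.*

**Lemma 4.2.** *Fix $\xi_0\ne-1/2$. There is $\delta>0$ such that the following hold on any box.*

*(a) Suppose $\xi_0>-1/2$ and $G_{(n)}\le(1+\delta)\log n$. Then $\ell$ is a linear function of $(a,c,b)$, minus $\frac n2(a,c,b)I_x(a,c,b)^T$, plus $O(n^{-\delta})$. Here $I_x$ is the information at $\theta_x$ in these coordinates.*

*(b) Suppose $\xi_0<-1/2$. Then $\ell(x,u_1,u_2,0)$ has such an expansion in $(a,c)$, with the information matrix of the Gumbel location–scale family. Moreover,*
$$
\Delta=\ell(x,u)-\ell(x,u_1,u_2,0)-\ell(x,0,0,u_3)
$$
*satisfies $|\Delta|+|\partial_x\Delta|\lesssim\varepsilon_n:=n^{1/2+\xi_0}+n^{-1/2}$.*

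The next two lemmas, proved in Appendix B, control the rest of the parameter space through the residual vector $Q_\theta^{-1}(Y^x)$.

**Lemma 4.3.** *There is a box $\mathcal B$ containing every $\theta$ with $Q_\theta^{-1}(Y^x)\in\mathcal T$.*

**Lemma 4.4.** *Under Condition 1 there is $C_K$ such that, for every Borel set $S\subset\mathbb R^n$,*
$$
E\big[1\{G\in\mathcal G_K\}\,\Pi_x\{Q_\theta^{-1}(Y^x)\in S\}\big]\le n^{C_K}\{P(G\in S)+e^{-n}\}.
$$
*In particular, $E[1\{G\in\mathcal G_K\}\Pi_x(\mathcal B^c)]$ is negligible, uniformly in $x\in J$.*

Uniformity in the return period comes from the following lemma, proved in Appendix C. Let $A_x=\{u:Q_\theta(s)\le h_x(s)\}$.

**Lemma 4.5.** *Fix a box and an interval $J'$ of length $\tilde O(n^{-1/2})$ containing $\xi_0$. For every $s\in\mathbb R$ there is a vector $\mathbf e$, with $|\mathbf e|\lesssim n^{-1/2}$ uniformly in $s$, such that*
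$$
u\in A_x\ \Longrightarrow\ u-\mathbf e\in A_{x'}
$$
*for all $u$ in the box and all $x,x'\in J'$.*

### 4.3 Proof of Theorem 2.1

First let $\psi=Q_\theta(s)$, and take $K=A+3$. Introduce the auxiliary prior $1\{|\xi|\le M+2\}/\tau$, and mark its posterior quantities with primes. Let $W(y)=1\{|\tilde\xi(y)-\xi_0|\le n^{-1/2}\}$. Let $P'$ be the probability law of $(G,x)$ proportional to
$$
W(Y^x)\,1\{|x|\le M+2\}\,P(dG)\,dx .
$$

Take $H=W(y)1\{T'(\theta,y)\le\alpha\}$ in (3.1) and integrate over $\xi$. Since $T'(\theta,y)$ is uniform under the posterior, we find that $T'_x:=T'(\theta_x,Y^x)$ is exactly uniform under $P'$.

By (4.2), for $G\in\mathcal T$ the set $\{x:W(Y^x)=1\}$ is an interval of length $2n^{-1/2}\{1+\tilde O(n^{-1/2})\}$. It lies in a fixed interval $J'$ as in Lemma 4.5. Hence the $P'$-law of $G$ has density $1+\tilde O(n^{-1/2})$ with respect to $P$ on $\mathcal G_K$, and $P'(G\notin\mathcal G_K)=O(n^{-A-1})$. By Lemma 4.4 and Fubini's theorem, outside an event of $P'$-probability $O(n^{-A-1})$ we have
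$$
G\in\mathcal G_K,\qquad\Pi_{\xi_0}(\mathcal B^c)\le n^{-K},\qquad\Pi'_x(\mathcal B^c)\le n^{-K}.
$$

Assume these three properties. By (4.4) and Lemma 4.1, the densities of $u$ under $\Pi_{\xi_0}$ and $\Pi_x'$ are proportional on any box, up to a factor $1+\tilde O(n^{-1/2})$. Both give $\mathcal B$ mass at least $1-n^{-K}$, so they are equal up to such a factor. Translation by $\mathbf e$ changes either density by another such factor. Lemma 4.5 now gives
$$
T_n\le(1+\varepsilon)T'_x+n^{-K},\qquad T'_x\le(1+\varepsilon)T_n+n^{-K},\qquad\varepsilon\lesssim n^{-1/2},
$$
where $T_n=T(\theta_0,Y^{\xi_0})$. Therefore
$$
P'(T_n\le\alpha)=\alpha\{1+\tilde O(n^{-1/2})\}+O(n^{-A-1}).
$$
Because $T_n$ depends only on $G$, the same holds under $P$. This is the first bound.

Applied to a larger box with $x$ and $x'$ exchanged, Lemma 4.5 shows that $u\in\mathcal B\setminus A_x$ implies $u+\mathbf e\notin A_{x'}$. The same argument then gives the bound for $1-T_n$.

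It remains to treat the other targets. If $\xi\ne\xi_0$, then $Q_\theta(s)-Q_{\theta_0}(s)$ eventually has the sign of $\xi-\xi_0$, as $s\to\infty$ when $\xi_0\ge0$ and as $s\to-\infty$ when $\xi_0<0$. By dominated convergence at fixed $n$, the statistic $T_n$ for the shape is thus a limit of those for return levels. So is the statistic for the endpoint, as $s\to\infty$. Our bounds are uniform in $s$ and continuous in $\alpha$, so they pass to the limit. $\square$

### 4.4 Proof of Theorem 2.2

By Lemma 4.4, restricting $g$ to a small compact interval around $\xi_0$ changes $T_n$ by at most $n^{-2}$, outside an event of probability $O(n^{-2})$. We may therefore assume that Lemma 3.1 applies. Constants may now depend on the target and on $\xi_0$.

**Step 1: making the target a coordinate.** For the endpoint, put $z=(u_3,u_1,u_2)$ and $\mathcal B'=\mathcal B$. For the other targets, put $z_1=\sqrt n\{\psi(\theta)-\psi(\theta_x)\}$. It replaces $u_1$ for a return level, $u_2$ for the shape when $\xi_0\ne0$, and $u_3$ for the shape when $\xi_0=0$. In each case its derivative in the replaced coordinate is bounded away from zero. Call the two retained coordinates $z_2,z_3$. Define $\mathcal B'$ by keeping their ranges and bounding $|z_1|$ by a power of $\log n$ large enough that $\mathcal B'\supset\mathcal B$ for every $x\in J$.

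Let $p(x,z)=e^{l(x,z)}$ be the density of $z$ under $\Pi_x(\cdot\mid\mathcal B')$. Let $U(x,z_1)$ be the corresponding distribution function of $z_1$, and put
$$
D(x,z)=\xi-x=xc+b+bc .
$$
By Lemma 4.1, the first and second derivatives of $l$ are $\tilde O(1)$, and hence so is $p$. The function $D$ and its first two derivatives are $\tilde O(n^{-1/2})$. Dots will denote $\partial_x$ at fixed $z$.

**Step 2: the sampling law.** Draw $Y$ under $\theta_0$, draw $\theta'$ from the posterior, and rescale so that $\theta'$ becomes $\theta_x$. Let $G$ be the residual vector of $\theta'$, and let $\theta=(\tau,\mu,\xi_0)$ be the true parameter in the new units. By Lemma 3.1, the law of $(G,x,\tau,\mu)$ is
$$
\frac{g(x)}{g(\xi_0)}\,\pi_n(\theta\mid Y^x)\,P(dG)\,dx\,d\tau\,d\mu.\tag{4.5}
$$

The true residuals lie in $\mathcal G_3$ with probability $1-O(n^{-2})$. By Lemma 4.4, $G\in\mathcal G_K$ with probability $1-O(n^{-2})$ for $K=C_3+3$. When both events occur, (4.2) gives $|x-\xi_0|\lesssim n^{-1/2}$, and Lemma 4.3 gives $\theta\in\mathcal B$.

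Under $\Pi_x(\cdot\mid\mathcal B')$ the shape has density $\tilde O(\sqrt n)$. Indeed $p\lesssim1$, and $\sqrt n\,|\partial D/\partial u_j|$ is bounded below for $j=2$, or for $j=3$ if $\xi_0=0$. By Lemma 4.4, on $\{G\in\mathcal G_K,\ x\in J,\ \theta\in\mathcal B'\}$ we may thus replace the posterior in (4.5) by the conditioned posterior at negligible cost. For the same reason, $|T_n-U|\le\Pi_x(\mathcal B^c)\le n^{-2}$ there, outside a set of negligible measure.

Let $X(z)$ solve $X+D(X,z)=\xi_0$. At fixed $z$ we have $d\xi=(1+\dot D)\,dx$. Changing variables in (4.5) gives
$$
P_{\theta_0}(T_n\le\alpha)-\alpha=E[1\{G\in\mathcal G_K\}\,\mathcal E]+O(n^{-2}),\tag{4.6}
$$
where
$$
\mathcal E=\int_{\mathcal B'}\frac{g(X)\,p(X,z)}{g(\xi_0)\{1+\dot D(X,z)\}}\,\big[1\{U(X,z_1)+O(n^{-2})\le\alpha\}-\alpha\big]\,dz .
$$

**Step 3: expansion.** Write $\langle\cdot\rangle$ for expectation under $p(x,\cdot)$, under which $U$ is uniform. Put
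$$
\chi=1\{U\le\alpha\}-\alpha,\qquad\dot U_\alpha=\langle\chi\dot l\rangle,\qquad m(x)=-\langle\chi D\rangle .
$$
Thus $m$ is the posterior covariance of the shape with the indicator that the target exceeds its credible bound. Since $\dot U$ is the integral of $p\dot l$ up to $z_1$, it is a Lipschitz function of $U$ with constant $\tilde O(1)$, equal to $\dot U_\alpha$ at $U=\alpha$. Differentiating $m$, including the moving quantile, gives
$$
m'=-\langle\chi(D\dot l+\dot D)\rangle+\dot U_\alpha\langle D\mid U=\alpha\rangle.\tag{4.7}
$$

Now evaluate at $x=\xi_0$. We have $X-\xi_0=-D+\tilde O(n^{-1})$, so the weight in $\mathcal E$ equals
$$
p\,\{1-D(\dot l+g'/g)-\dot D+\tilde O(n^{-1})\}.
$$
The indicator in $\mathcal E$ differs from $1\{U\le\alpha\}$ only on a strip $|U-\alpha|\lesssim n^{-1/2}$, where it equals $1\{U\le\alpha+D\dot U_\alpha+\tilde O(n^{-1})\}$. In particular, $|\mathcal E|\lesssim n^{-1/2}$ on all of $\mathcal G_K$.

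Suppose that the following holds for some $\varepsilon\ge n^{-1/2}$.

**(S)** As $U$ crosses the strip with $(z_2,z_3)$ fixed, the conditional density of $(z_2,z_3)$ given $U$ changes by a factor $1+\tilde O(\varepsilon)$, and $D$ changes by $\tilde O(n^{-1/2}\varepsilon)$.

Integrating first in $U$, the change of indicator then contributes $\dot U_\alpha\langle D\mid U=\alpha\rangle+\tilde O(n^{-1/2}\varepsilon)$. With (4.7), this yields
$$
\mathcal E=\frac{(gm)'(\xi_0)}{g(\xi_0)}+\tilde O(n^{-1/2}\varepsilon).\tag{4.8}
$$

**Step 4: the endpoint for $\xi_0<-1/2$.** By (4.4) and Lemma 4.2(b),
$$
l=l_1(x,z_1)+l_2(x,z_2,z_3)+\tilde O(\varepsilon_n),
$$
and the $x$-derivative of the remainder obeys the same bound. Hence $p$ is the product of the marginal densities of $z_1$ and $(z_2,z_3)$, up to a factor $1+\tilde O(\varepsilon_n)$. Also $D=xc+\tilde O(b_n)$ and $\dot D=c+\tilde O(b_n)$, where $b_n\le n^{-1/2}\varepsilon_n$. Thus (S) holds with $\varepsilon=\varepsilon_n$.

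The function $\chi$ depends only on $z_1$ and has mean zero. Up to errors $\tilde O(n^{-1/2}\varepsilon_n)$, it follows that
$$
\langle\chi D\rangle=\langle\chi\dot D\rangle=0,\qquad\langle\chi D\dot l\rangle=\langle D\rangle\langle\chi\dot l_1\rangle=\langle D\rangle\dot U_\alpha,\qquad\langle D\mid U=\alpha\rangle=\langle D\rangle .
$$
The two terms in (4.7) therefore cancel to this order. By (4.8), $|\mathcal E|\lesssim n^{-1/2}\varepsilon_n=n^{\xi_0}+n^{-1}$. This proves (ii), and also (i) for this case.

**Step 5: the remaining cases.** If $\xi_0>-1/2$, discard the event $G_{(n)}>(1+\delta)\log n$. It has probability at most $n^{-\delta}$, so it contributes $\tilde O(n^{-1/2-\delta})$ to (4.6). Below, $\delta$ may decrease from line to line.

Lemma 4.2 supplies a normal approximation to $\sqrt n(a,c,b)$ if $\xi_0>-1/2$, and to $\sqrt n(a,c)$ given $u_3$ if $\xi_0<-1/2$. Its mean is bounded by a fixed power of $\log n$, by Lemma 4.1 at $u=0$. Taking $\mathcal B$ large enough, the approximation therefore holds in total variation with error $O(n^{-\delta})$, uniformly in $x\in J$. The covariance matrices are, respectively,
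$$
I_x^{-1}\qquad\text{and}\qquad\frac6{\pi^2}\begin{pmatrix}\pi^2/6+(1-\gamma)^2&1-\gamma\\1-\gamma&1\end{pmatrix}.
$$

Both $z_1$ and $\sqrt nD$ are linear in these variables up to $O(n^{-\delta})$. When $\xi_0<-1/2$, the linear forms are $xu_2$ for the shape and $e^{xs}(u_1+su_2)$ for a return level. In every case the covariance of the two forms, divided by the standard deviation of the form for $z_1$, is $v_\psi(x)$. Hence
$$
\sqrt n\,m(x)=\varphi(\Phi^{-1}(\alpha))\,v_\psi(x)+O(n^{-\delta}),\qquad x\in J.\tag{4.9}
$$

The log marginal density of $z_1$ has Lipschitz constant at most some power $\Lambda$ of $\log n$. By the normal approximation, the interval of length $1/\Lambda$ around the $\alpha$-quantile has mass at least a constant times $1/\Lambda$. The density is thus bounded below on that interval.

It follows that the strip has width $\tilde O(n^{-1/2})$ in $z_1$, so (S) holds with $\varepsilon=n^{-1/2}$. It also follows that the quantile has $x$-derivative $\tilde O(1)$. Differentiating (4.7) then gives $\sqrt n\,|m''|\lesssim1$ on $J$. A difference quotient with step $n^{-\delta/2}$ in (4.9) now shows that
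$$
\sqrt n\,m'(\xi_0)=\varphi(\Phi^{-1}(\alpha))\,v_\psi'(\xi_0)+\tilde O(n^{-\delta/2}).
$$
Substituting into (4.8) and (4.6) proves (i). $\square$

## 5. Discussion

The threshold $\xi=-1/2$ governs the form of the GEV posterior, but it does not limit the validity of credible bounds. A prior therefore need not be truncated there to secure their coverage. Equation (4.8) explains why the endpoint is especially well calibrated below the threshold. Coverage error comes from posterior dependence between the target and the shape, and the endpoint is then nearly independent of the shape.

The results concern samples that are exactly GEV distributed. We have not optimized the powers of $\log n$ or proved that the rate in Theorem 2.2(ii) is attained. At $\xi_0=-1/2$, Theorem 2.1 applies but we have not identified the leading term.

## Appendix A. Smoothness of the log-likelihood

By (4.3), $\ell=\sum_i\lambda(G_i;x,a,c,b)$, where
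$$
\lambda(t;x,a,c,b)=\log f\Big(\frac{k-a}{1+c}\Big)-\log f(t)-\log(1+c)-\log\{1+bh_{-x}(t)\}
$$
and
$$
k=h_{x+b}^{-1}(h_x(t))=t+\frac{\log\{1+bh_{-x}(t)\}-bt}{x+b}.\tag{A.1}
$$
The function $\log f(t)=-t-e^{-t}$ is entire. For $G\in\mathcal T$ and $t_n\le K\log n$, integration by parts gives
$$
\Big|\sum_{G_i\le t_n}V(G_i)-n\int_{t_-}^{t_n}Vf\Big|\lesssim\sup_{t_-\le t\le t_n}(|V|+|V'|)(t)\,\{1+(ne^{-t})^{1/2}\}.\tag{A.2}
$$

*Proof of Lemma 4.1.* Fix $u^0$ in the box. We show that $\ell$ and $b/b_n$ are holomorphic and $\tilde O(1)$ on the complex polydisc $|x-\xi_0|<2\rho$, $|u-u^0|_\infty<1/10$. Cauchy's estimates then give the lemma.

Uniformly for complex $|x-\xi_0|\le4\rho$ and real $|t|\le K\log n$,
$$
e^{-xt}=e^{-\xi_0t}\{1+o(1)\}.\tag{A.3}
$$
Thus $R_x=R_{\xi_0}\{1+o(1)\}$, and $b=(e^w-1)/R_x=\tilde O(b_n)$ on the polydisc. There is also a power $\Lambda_0$ of $\log n$ such that $1+|h_{-x}(t)|\le\Lambda_0e^{\kappa t}$ for $t_-\le t\le K\log n$.

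**One observation.** Fix such a $t$, and regard $b$ temporarily as a free variable in the region
$$
|x-\xi_0|<2\rho,\qquad|a|,|c|<\rho,\qquad|b|<\rho^2e^{-\kappa t}/\Lambda_0.\tag{A.4}
$$
The numerator in (A.1) is $O(|b|\Lambda_0e^{\kappa t}\log n)$ for $|x-\xi_0|\le4\rho$, and it vanishes at $x=-b$. If $|x+b|\ge\rho$ we divide directly. Otherwise we use the maximum principle on the disc of radius $\rho$ about $-b$. Either way, $k$ is holomorphic and
$$
k-t=O(|b|\Lambda_0e^{\kappa t}\rho^{-1}\log n)=o(1).\tag{A.5}
$$
Hence $\lambda$ is holomorphic and $\tilde O(1)$ on (A.4), and it vanishes at $a=c=b=0$. If $|a|,|c|\lesssim n^{-1/2}$ and $|b|$ is at most half its bound in (A.4), Taylor's formula gives
$$
\lambda=aS_1+cS_2+bS_3+\tilde O(n^{-1}+|b|^2e^{2\kappa t}).\tag{A.6}
$$
Here $S_j=-(f\zeta_j)'/f$, with $\zeta_1=1$, $\zeta_2=t$ and $\zeta_3=\int_0^th_{-x}$.

**The bulk of the sample.** If $\kappa\le1/(4K)$, take $t_n=K\log n$. Otherwise take $t_n=\log n-C_1\log\log n$ with $C_1$ large. In both cases (A.6) applies to every $G_i\le t_n$. Since $\int S_jf=-[f\zeta_j]$ and $ne^{-t_n}\lesssim1$, (A.2) gives, for sums over $G_i\le t_n$,
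$$
\sum S_1(G_i),\ \sum S_2(G_i)=\tilde O(\sqrt n),\qquad\sum S_3(G_i)=\tilde O(b_n^{-1}),\qquad\sum e^{2\kappa G_i}\lesssim b_n^{-2}.
$$
These observations therefore contribute $\tilde O(1)$ to $\ell$.

**The largest observations.** Observations above $t_n$ occur only if $\xi_0<-1/(4K)$, and there are $\tilde O(1)$ of them. For each, write
$$
1+bh_{-x}(G_i)=(1-r_i)+r_ie^w,\qquad r_i=h_{-x}(G_i)/R_x .
$$
Both $r_i$ and $1-r_i$ are ratios of integrals of $e^{-xt}$ over subintervals of $[0,G_{(n)}]$. By (A.3), each equals its nonnegative value at $\xi_0$ times $1+o(1)$.

The displayed expression thus equals its positive value at $(\xi_0,u^0)$, times a factor within $1/2$ of one. That value lies between $1$ and $e^{\sigma u_3^0}$. So the logarithm is holomorphic and $\tilde O(1)$, and it varies by $O(1)$ over the polydisc.

By (A.1), $k_i=k_i^0\{1+o(1)\}+O(1)$, where $k_i^0$ is the value at $(\xi_0,u^0)$. We have $0<k_i^0\lesssim1$, the sign being that of $h_{\xi_0}(G_i)$. Hence $(k_i-a)/(1+c)$ is $\tilde O(1)$, with real part bounded below by a constant. Each of these observations contributes $\tilde O(1)$. $\square$

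*Proof of Lemma 4.2.* (a) Choose $\delta$ with $\kappa(1+\delta)<1/2-\delta$, and take $t_n=(1+\delta)\log n$. Every observation then satisfies (A.4) with room to spare, and (A.2) gives $\sum e^{2\kappa G_i}\lesssim n$. Expanding (A.6) one order further leaves a total remainder
$$
\tilde O\Big(n^{-3/2}\sum e^{3\kappa G_i}\Big)=\tilde O(n^{-1/2+\kappa(1+\delta)}).
$$

The entries of the Hessian of $\lambda$ at the origin are polynomials in $t$, $e^{-t}$, $\zeta_3$, $\partial_t\zeta_3$ and $\partial_x\zeta_3$, at most quadratic in the last three. They and their $t$-derivatives are $\tilde O(e^{2\kappa t})$ on $[t_-,t_n]$. By (A.2), including the omitted tails of the integral, the summed Hessian differs from its mean $-nI_x$ by $\tilde O(\sqrt n+n^{2\kappa(1+\delta)})$. This proves (a).

(b) At $b=0$ we have $k=t$, so $\ell$ is the Gumbel location–scale log-likelihood ratio. The argument for (a) applies with $\kappa$ replaced by zero and $t_n=K\log n$.

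Next, $\Delta=\sum_i\{\eta(k_i)-\eta(G_i)\}$, where $\eta(k)=\log f((k-a)/(1+c))-\log f(k)$. Both $\eta$ and $\eta'$ are $\tilde O(n^{-1/2})$ when $|k|\lesssim1$ and $\operatorname{Re}k\ge t_--1$. Split the sample as in the proof of Lemma 4.1. The largest observations contribute $\tilde O(n^{-1/2})$. By (A.5) and (A.2), the others contribute
$$
\tilde O\Big(n^{-1/2}b_n\sum_{G_i\le t_n}e^{\kappa G_i}\Big)=\tilde O\{n^{-1/2-\kappa}(n+n^\kappa)\}=\tilde O(\varepsilon_n).
$$
These bounds hold for complex $|x-\xi_0|<2\rho$, so they also bound $\partial_x\Delta$ on $J$. $\square$

## Appendix B. Posterior mass outside a box

*Proof of Lemma 4.3.* Let $G'=Q_\theta^{-1}(Y^x)\in\mathcal T$, so that $h_x(G)=\mu+\tau h_\xi(G')$. Apply $\tilde\xi$ to both sides. Monotonicity and (4.2) give $|\xi-x|\lesssim n^{-1/2}$. The order statistics of ranks $j_0$ and $j_1$ then give $|\mu|,|\tau-1|\lesssim n^{-1/2}$. Hence $|a|,|c|,|b|\lesssim n^{-1/2}$.

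Put $k=a+(1+c)G'_{(n)}$. By (4.3),
$$
w=(x+b)k-xG_{(n)},\qquad b\,h_x(G_{(n)})=e^{(x+b)k}-e^{xG_{(n)}} .
$$
The first identity gives $|w|\lesssim1$. If $|b|R_x\le1/2$, then also $|w|\le2|b|R_x\lesssim R_{\xi_0}/\sqrt n$. Otherwise $1\lesssim R_{\xi_0}/\sqrt n$. In both cases $|w|\lesssim\sigma$.

If $\kappa>1/2$, both exponentials in the second identity are $\tilde O(n^{-\kappa})$ by (4.1), while $h_x(G_{(n)})\ge h_x(1)$. Thus $|b|\lesssim b_n$ for every $\kappa$, and so $|e^w-1|\lesssim b_nR_{\xi_0}$. $\square$

*Proof of Lemma 4.4.* Let $G\in\mathcal G_K$. By Lemma 4.1, $\ell\ge-1$ on a cube $|u|_\infty\le(\log n)^{-C}$. Its prior mass is at least a negative power of $n$, because $\sigma/R_{\xi_0}$ is. Hence $C_n(Y^x)\ge n^{-C'}p(Y^x\mid\theta_x)$. By (4.1) and (4.2), $Y^x$ also belongs to
$$
\mathcal Y=\{y:\ |y_{(j_0)}|\le1,\ |\log(y_{(j_1)}-y_{(j_0)})|\le M+2,\ |\tilde\xi(y)|\le M+2\}.
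$$
By Fubini's theorem, the expectation in the lemma is at most
$$
n^{C'}\int\pi(\theta)\,P_\theta\{Y\in\mathcal Y,\ Q_\theta^{-1}(Y)\in S\}\,d\theta.\tag{B.1}
$$
For a proper prior the integral is at most $P(G\in S)$. For $\pi=g/\tau$, integrating out $\mu$ and $\tau$ turns it into
$$
4(M+2)\int g(\xi)\,P\{|\tilde\xi(Y^\xi)|\le M+2,\ G\in S\}\,d\xi .
$$

The condition $|\tilde\xi(Y^\xi)|\le M+2$ forces one of $G_{(j_1)}-G_{(j_0)}$ and $G_{(j_0)}-G_{(j_{-1})}$ to be at most $(M+3)/|\xi|$. Each gap spans at least $n/4$ ranks, and $f\le1$. Comparison with uniform spacings bounds the probability by $2^{n+1}\{(M+3)/|\xi|\}^{n/4}$ for $|\xi|\ge M+3$.

For a large constant $M'$, the range $|\xi|>M'$ therefore contributes $O(e^{-n})$, by Condition 1. The remaining range contributes $O(P(G\in S))$. Taking $S=\mathbb R^n$ in the integral in (B.1) also shows that $C_n<\infty$ almost everywhere on $\mathcal Y$. The last assertion follows from Lemma 4.3 with $S=\mathcal T^c$. $\square$

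## Appendix C. Proof of Lemma 4.5

At fixed $u$, moving $x$ within $J'$ multiplies $R_x$ and $b$ by $1+\tilde O(n^{-1/2})$. In particular it changes $b$ by $\tilde O(n^{-1})$. In each case below, $\mathbf e$ points along one coordinate axis and has length $n^{-1/2}$ times a large power of $\log n$. All estimates are taken on the unit neighborhood of the box, so they do not depend on that power.

Suppose first that $|s|\le1$. Then $A_x=\{a+cs\le k-s\}$, with $k$ given by (A.1) at $t=s$. The function $k-s$ is smooth in $(x,b,s)$ and vanishes at $b=0$. It therefore changes by $\tilde O(n^{-1})$ as $x$ moves in $J'$, and decreasing $u_1$ compensates.

Now let $|s|>1$, and put $r=c+a/s=\tilde O(n^{-1/2})$. Since $h_\xi(t)$ increases with $\xi$, we have $A_x=\{b\le B(x,r)\}$, where $B$ solves
$$
h_{x+B}(s(1+r))=h_x(s).
$$
Let $\omega(\nu)=\log\int_0^1e^{\nu t}dt$. Then $\nu=(x+B)s(1+r)$ solves $\omega(\nu)=\omega(xs)-\log(1+r)$.

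Write $\nu_-=\max(-\nu,0)$. The derivative $\omega'(\nu)$ is comparable to $1/(1+\nu_-)$, and $\omega''/\omega'^2$ is bounded. Hence $\log\omega'$ is a Lipschitz function of $\omega$. Uniformly in $s$, this gives
$$
\nu-xs=O\{|r|(1+(xs)_-)\},\qquad\partial_xB=\frac{\omega'(xs)}{(1+r)\omega'(\nu)}-1=O(|r|).\tag{C.1}
$$

**Case 1: $\kappa\le1/(4K)$.** By (C.1), both $b$ and $B$ change by $\tilde O(n^{-1})$ as $x$ moves in $J'$. Here $\sigma=R_{\xi_0}/\sqrt n\lesssim n^{-1/4}$, so $\partial b/\partial u_3=\sigma e^w/R_x\ge1/(2\sqrt n)$. Decreasing $u_3$ compensates.

**Case 2: $\kappa>1/(4K)$ and $s\ge\log^2n$.** By (C.1), $\nu\le xs/2$. Hence $B=(e^\nu-e^{xs})/h_x(s)$ is negligible. Both $R_x$ and $1/\sigma$ are at most powers of $n$, so the boundary of $A_x$ lies at negligible distance from $\{u_3=0\}$. Again we decrease $u_3$.

**Case 3: $\kappa>1/(4K)$ and $s<\log^2n$.** Implicit differentiation gives
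$$
\partial_rB=-\frac1{s(1+r)^2\vartheta(\nu)},\qquad\vartheta(\nu)=\int_0^1(1-t)e^{-\nu t}\,dt .
$$
We have $|(\log\vartheta)'|\le1$ everywhere, and $|(\log\vartheta)'(\nu)|\le1/\nu$ for $\nu>0$. By (C.1), $\nu=\xi_0s+\tilde O(n^{-1/2})$ if $s>1$, and $\nu=\xi_0s\{1+\tilde O(n^{-1/2})\}>0$ if $s<-1$. Either way, $\vartheta(\nu)=\vartheta(\xi_0s)\{1+\tilde O(n^{-1/2})\}$.

Since $B(x,0)=0$, for every $x\in J'$ we obtain
$$
A_x=\{e^w-1\le-\Gamma r+\tilde O(|\Gamma|/n)\},\qquad\Gamma=\frac{R_{\xi_0}}{s\,\vartheta(\xi_0s)} .
$$
Subtracting $|\mathbf e|\operatorname{sgn}(s)$ from $u_2$ increases $-\Gamma r$ by $|\Gamma||\mathbf e|/\sqrt n$, which exceeds the error terms. $\square$
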